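\documentclass[leqno]{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diam}{\mathrm{diam}\,}

\title{A Tail Threshold for Generalized Network Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized network tomography (GNT) seeks the distributions of independent link delays from the marginal distributions of path delays. We study it for rank deficient path-link matrices and link densities comparable to $e^{-V},$ where $V$ is convex, increasing and doubling. If $V$ grows linearly, no such tuple of densities is identifiable. If $V(t)/t\to\infty,$ however slowly, then after an explicit and arbitrarily small random perturbation the tuple is almost surely identifiable. This holds among all distributions on $[0,\infty)$ when no column of the matrix is a sum of other columns. It holds among the densities below a known multiple of $e^{-V}$ when the columns are merely distinct and nonzero. In both cases, with $n$ probes per path, the smallest expected Kolmogorov diameter of an honest confidence set at the perturbed tuple has exact order $V^{-1}(\log n)/\log n.$ This is the reciprocal of the hazard rate at the upper $1/n$ quantile of a link delay.
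\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{A TAIL THRESHOLD FOR GENERALIZED NETWORK TOMOGRAPHY}

\section{Introduction}
The delay on an interior link of a large network is seldom open to direct measurement, whereas timing a packet between two end hosts is easy. Network tomography, a subject named by Vardi \cite{Vardi}, tries to recover the first kind of information from the second. Its standard model is $Y=AX,$ where $X$ lists the independent link delays, $Y$ lists the path delays and $A$ is the binary path-link matrix.

The literature divides according to what is known about $Y.$ Multicast probes reveal its joint law. This determines the link laws up to shifts under mild nonparametric conditions \cite{Chen}, and can reveal $A$ too \cite{Smith}; see \cite{Gassiat} for a related result in deconvolution. Asynchronous unicast probes reveal only the law of each $Y_i.$ The logarithms of the Laplace transforms then satisfy a linear system with matrix $A,$ so full column rank is enough. But full rank is often out of reach. In a directed network, take a relay node at which no path begins or ends. The vector equal to $1$ on its incoming links and $-1$ on its outgoing links lies in $\ker A,$ whichever paths are probed.

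Parametric assumptions can make up for the missing rank. Xia and Tse \cite{Xia} used exponential laws and their mixtures. Thoppe \cite{Thoppe}, who called the marginal problem generalized network tomography (GNT), used generalized hyperexponential (GH) laws with known rates. He recovers generic weights whenever the columns of $A$ are pairwise linearly independent, subject to a separation condition on spurious roots. As GH laws are dense among all laws, he proposes this as a way of estimating link distributions without prior knowledge. Density, however, does not transfer identifiability. Whether the goal can be reached at all, and how accurately, remained open there.

In this paper we answer both questions for link densities comparable to $e^{-V},$ with $V$ convex, increasing and doubling, and for rank deficient $A.$ The answer is decided by the tails. With exponential tails every tuple of link laws has uncountably many indistinguishable neighbours. This includes all tuples of strictly positive GH densities. With any lighter tail, a small random perturbation of an arbitrary tuple is almost surely identifiable. No prior knowledge is needed for this if no column of $A$ is a sum of other columns, and that condition is necessary. If an upper envelope of the densities is known, the weaker condition of \cite{Thoppe} suffices. We also find the best accuracy that $n$ probes per path can certify at the perturbed tuple. It is of order $V^{-1}(\log n)/\log n,$ and the matrix affects only the constants.

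We start from an idea of \cite{Thoppe}: a factor of the path transforms is labelled by the set of paths in which it occurs. We apply it to complex zeros, as is done for polynomials in multichannel blind deconvolution \cite{Xu}. The main difficulty is that the zeros determine a transform only up to a zero-free factor. Known results on such factors, from Marcinkiewicz and Ostrovskii to \cite{Michelen,Eremenko}, use the ridge inequality $|M(x+\ii y)|\le M(x).$ They need a growth condition such as $\log\log M(x)=o(x),$ which fails for tails near the threshold. We use instead an inequality of Wiener for positive definite functions (see \cite{Shapiro}). It bounds the size of the unknown factor by the logarithm of that same size. This removes the growth condition and gives the exact rate.

The closest quantitative results concern the stability of decompositions of particular laws \cite{Linnik,Chistyakov}. The best known is Sapogov's bound $(\log 1/\eta)^{-1/2}$ for the normal law, shown to be sharp in \cite{Malo}. From that theory we borrow the device of truncating and working on a large disc. Signed Poisson factors, which give our lower bound, go back to L\'evy and Cram\'er \cite{Cramer}. Perturbing an arbitrary instance is the viewpoint of smoothed analysis \cite{Spielman}, and the passage from a modulus of continuity to statistical bounds follows \cite{Donoho,Low}.

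Section~\ref{sec:model} describes the problem and states the theorems. Section~\ref{sec:pert} gives two properties of perturbed distributions, whose proofs are in the appendices. Section~\ref{sec:scheme} proves the upper bounds and Section~\ref{sec:opt} the lower bounds. Examples and a discussion follow in Sections~\ref{sec:ex} and \ref{sec:disc}.

\section{Model and Problem Description}\label{sec:model}
We write $[n]=\{1,\ldots,n\},$ $\log^+u=\max(\log u,0)$ and $z=x+\ii y.$ The transform of a law $\nu$ on $[0,\infty)$ is $\int e^{zt}\,d\nu(t).$ The Kolmogorov distance is $\dist(\mu,\nu)=\sup_t|\mu[0,t]-\nu[0,t]|.$ For tuples of laws we take the maximum over the components. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

Let $A\in\{0,1\}^{m\times N},$ $N\ge2,$ have columns $a_1,\ldots,a_N,$ and let $p_i=\{j:a_{ij}=1\}.$ For a tuple $\nu=(\nu_1,\ldots,\nu_N)$ of link laws, $A\nu$ is the tuple of path laws. Its $i^{th}$ entry is the convolution of the $\nu_j,$ $j\in p_i.$ We observe $n$ IID samples from each path law, independently across paths.

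\begin{definition}
The matrix $A$ is $1$-identifiable if its columns are nonzero and distinct. It is unsplittable if, in addition, no column is a sum of other columns.
\end{definition}

The first notion is that of \cite{Thoppe}, written out for binary matrices.

\begin{definition}
A tail profile is a convex $C^1$ function $V$ on $[0,\infty)$ with $V(0)=0,$ $V'(0)>0$ and $tV'(t)\le qV(t)$ for some constant $q$ and all $t.$ It is light if $V'(t)\to\infty,$ and exponential otherwise.
\end{definition}

Fix tail profiles $V_1,\ldots,V_N$ with a common $q,$ and put
\[
\rho_+(L)=\max_j\frac{V_j^{-1}(L)}{L},\qquad \rho_-(L)=\min_j\frac{V_j^{-1}(L)}{L}.
\]
Both functions are bounded and nonincreasing, while $L\rho_\pm(L)$ increases. We have $\rho_+(L)\to0$ exactly when all the profiles are light. Since $V(t)/t\le V'(t)\le qV(t)/t,$ the ratio $V^{-1}(L)/L$ is comparable to $1/V'(V^{-1}(L)).$

Let $f_1^0,\ldots,f_N^0$ be arbitrary probability densities on $[0,\infty)$ such that $K^{-1}e^{-V_j}\le f_j^0\le Ke^{-V_j}.$ No smoothness is assumed. Let the $\xi_{j,\ell,k}$ be independent and uniform on $[-1,1].$ For $0<\epsilon\le1/2$ define
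\begin{equation}\label{eq:pert}
U_j(t)=\sum_{\ell\ge0}2^{-\ell-1}\xi_{j,\ell,\lfloor2^\ell V_j(t)\rfloor},\qquad f_j=\frac{f_j^0\,(1+\epsilon U_j)}{Z_j},
\end{equation}
where $Z_j\in[1/2,3/2]$ normalizes $f_j.$ As $|U_j|\le1,$ the relative change in each density is $O(\epsilon),$ and
\begin{equation}\label{eq:env}
(3K)^{-1}e^{-V_j}\le f_j\le3Ke^{-V_j},\qquad j\in[N].
\end{equation}
The true link laws $\mu=(\mu_1,\ldots,\mu_N)$ have densities $f_j.$ We call $\mu$ the perturbed tuple. The observer knows only that it belongs to a model $\M,$ and we always work in one of two settings.

\smallskip
\noindent\emph{Setting I.} $A$ is unsplittable, and $\M$ consists of all tuples of laws on $[0,\infty).$

\noindent\emph{Setting II.} $A$ is $1$-identifiable, and $\M$ consists of all tuples whose $j^{th}$ law has a density at most $6Ke^{-V_j}.$
\smallskip

The conditions on $A$ cannot be weakened. In Setting I, suppose $a_j=\sum_{k\in S}a_k$ with $j\notin S.$ Replacing $\mu_j$ by $\delta_0,$ and $\mu_k$ by $\mu_k*\mu_j$ for $k\in S,$ preserves $A\mu.$ In Setting II, a link with a zero column is unobserved, and links with equal columns and equal profiles can be exchanged.

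Our problem is to bound
\[
\omega(\eta)=\sup\{\dist(\nu,\mu):\nu\in\M,\ \dist(A\nu,A\mu)\le\eta\}.
\]
Below, $c,C,\eta_0$ and $n_0$ are positive constants that depend only on $A,$ $K,$ the profiles and, where it occurs, $\alpha.$ The values of $c$ and $C$ may change between lines. Expectations of suprema are outer expectations.

\begin{theorem}\label{thm:threshold}
In Settings I and II the following hold.
\begin{enumerate}[(a)]
\item If all the profiles are light, then almost surely the perturbed tuple $\mu$ is the only element of $\M$ with path laws $A\mu.$
\item If all the profiles are exponential and $\mathrm{rank}\,A<N,$ then every tuple satisfying \eqref{eq:env} shares its path laws with uncountably many elements of $\M.$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stab}
In Settings I and II the following hold.
\begin{enumerate}[(a)]
\item For $0<\eta\le1/2,$ the perturbed tuple satisfies
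\[
\E\,\omega(\eta)\le C\log(1/\epsilon)\,\rho_+(\log(1/\eta)).
\]
\item If $\mathrm{rank}\,A<N$ and $0<\eta\le\eta_0,$ then $\omega(\eta)\ge c\rho_-(\log(1/\eta))$ at every tuple satisfying \eqref{eq:env}.
\end{enumerate}
\end{theorem}

Fix $\alpha\in(0,1/2).$ A confidence set $\mathcal{C}_n$ is \emph{honest} if, for every $\nu\in\M,$ it contains $\nu$ with probability at least $1-\alpha$ when the data come from $\nu.$

\begin{theorem}\label{thm:conf}
In Settings I and II the following hold for $n\ge n_0.$
\begin{enumerate}[(a)]
\item The set given by Algorithm~\ref{alg} is honest. At the perturbed tuple, averaging over the perturbation and the data,
\[
\E\,\diam\mathcal{C}_n\le C\log(1/\epsilon)\,\rho_+(\log n).
\]
\item If $\mathrm{rank}\,A<N,$ then every honest confidence set has expected diameter at least $c\rho_-(\log n)$ at every tuple satisfying \eqref{eq:env}.
\end{enumerate}
\end{theorem}

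For a common profile $V$ and fixed $\epsilon,$ the two bounds have the same order $V^{-1}(\log n)/\log n.$

\section{Perturbed distribution functions}\label{sec:pert}
We first fix the scales used to prove Theorem~\ref{thm:stab}(a). Put
\[
s=70N^2,\qquad\kappa=\frac1{27N(2s+2N+7)},
\]
\[
L=\log(1/\eta),\quad\rho=\rho_+(L),\quad\tau=\rho L,\quad T=N\tau,\quad R=\kappa/\rho,\quad B=e^{9\kappa NL}.
\]
Then $8\kappa N^2\le1/2$ and $\eta^{1/3}=B^{-2s-2N-7}.$

Since $\omega\le1,$ there is nothing to prove when $R$ is below a constant. We therefore take $R$ large. This forces all the profiles to be light, $L$ to be large and $\tau\ge1.$ Hence $e^R\le B,$ and any constant times a fixed power of $RL$ is less than $B.$ If $\epsilon<1/B,$ then $\rho\log(1/\epsilon)\ge\kappa$ and there is again nothing to prove. So we also take $\epsilon\ge1/B.$ These conventions hold in this section, in Sections~\ref{sub:disc}--\ref{sub:inv} and in the appendices.

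By convexity, $V_j(t)\ge t/\rho$ for $t\ge\tau.$ Consider any tuple with densities at most $6Ke^{-V_j}.$ Its path delays satisfy
\begin{equation}\label{eq:tail}
\Pr\{Y_i>t\}\le6KN\rho\,e^{-t/(N\rho)}\le e^{-t/(N\rho)},\qquad t\ge T.
\end{equation}
Its link transforms are entire, and on $|z|\le8R$ they are bounded by $e^{8R\tau}+12K\rho\le B.$ This applies to the transforms $M_j$ of the $\mu_j.$ From \eqref{eq:env} we also have
\begin{equation}\label{eq:left}
M_j(-x)\asymp\frac1{1+x},\qquad x\ge0.
\end{equation}

The perturbation is used only through the next two lemmas. The first says that the zeros of the link transforms are simple and not shared. Let $P=\prod_{j}M_j.$

\begin{lemma}\label{lem:sep}
With probability at least $1-1/B,$ we have $|P(z)|+|P'(z)|\ge B^{-s}$ for all $|z|\le4R.$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}. \qquad\end{proof}

The second says that $|M_j|$ is seldom much smaller than its $L^2$ size on a vertical line. Using Plancherel's theorem, define $S_j(x)>0$ by
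\[
S_j(x)^2=\frac1R\int_\R|M_j(x+\ii y)|^2\,dy=\frac{2\pi}R\int_0^\infty e^{2xt}f_j(t)^2\,dt.
\]
Note that $S_j(x)\ge c/R$ for $|x|\le R.$ With $\Q$ the square $|x|,|y|<R,$ put
\[
J=\frac1{R^2}\sum_{j=1}^N\iint_\Q\log^+\frac{S_j(x)}{|M_j(z)|}\,dx\,dy.
\]

\begin{lemma}\label{lem:J}
$\E J\le C\log(1/\epsilon).$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:J}. \qquad\end{proof}

\section{Distribution tomography scheme}\label{sec:scheme}
We compare $\mu$ with an arbitrary $\nu\in\M$ such that $\dist(A\nu,A\mu)\le\eta.$ We first show that their path transforms are close on a disc, and match the zeros of the link transforms there. We then bound the ratios of the link transforms and invert. Until Section~\ref{sub:alg} the argument is deterministic, and we assume that the event of Lemma~\ref{lem:sep} holds.

\subsection{Comparison of path transforms}\label{sub:disc}
In Setting I the laws $\nu_j$ need not have moments, so we let $\nu_j'$ be the law of $\min(X_j,T),$ where $X_j\sim\nu_j.$ In Setting II we let $\nu_j'=\nu_j.$ Let $G_j$ be the transform of $\nu_j',$ which is entire. Put $P_i=\prod_{j\in p_i}M_j$ and $Q_i=\prod_{j\in p_i}G_j.$

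\begin{lemma}\label{lem:disc}
We have $\dist(\nu,\nu')\le2\eta.$ On $|z|\le8R,$ we have $|G_j|\le B$ and $|Q_i-P_i|\le\eta^{1/3}.$
\end{lemma}
\begin{proof}
Every link lies on a path, so \eqref{eq:tail} gives $\nu_j(T,\infty)\le\eta+e^{-L}=2\eta.$ In Setting I, $|G_j|\le e^{8RT}\le B.$ In Setting II the bound on $G_j$ was noted after \eqref{eq:tail}.

Let $D(t)$ be the difference between the probabilities, under $\nu'$ and $\mu,$ that path $i$ has delay greater than $t.$ Truncation leaves this probability unchanged for $t<T,$ never increases it, and makes it zero for $t\ge NT.$ With \eqref{eq:tail} we get, in both settings,
\[
|D(t)|\le\eta\mathbf{1}_{\{t<NT\}}+e^{-t/(N\rho)}\mathbf{1}_{\{t\ge T\}}.
\]
Now $Q_i(z)-P_i(z)=z\int_0^\infty e^{zt}D(t)\,dt.$ For $|z|\le8R$ its modulus is at most
\[
8R\Big(\eta NTe^{8RNT}+\int_T^\infty e^{-t/(2N\rho)}\,dt\Big)\le CL\eta^{1/2}\le\eta^{1/3}.\qquad
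\]
\end{proof}

\subsection{Zero matching using the path-link matrix}
The quotient $G_k/M_k$ has poles even where $G_k$ vanishes very near a zero of $M_k.$ We remove these by moving the zeros of $G_k$ slightly. Let $e_j$ be the $j^{th}$ unit vector.

\begin{lemma}\label{lem:match}
There are meromorphic functions $H_1,\ldots,H_N,$ real on the real axis, such that each $M_kH_k$ is entire and the following hold on $|z|\le2R.$
\begin{enumerate}[(a)]
\item $|M_kH_k-G_k|\le B^{-3}.$ For real $z,$ also $1/2\le M_kH_k/G_k\le2.$
\item $|\prod_{k\in p_i}H_k-1|\le1/2$ for every $i.$
\item At each point, the vector of orders of $H_1,\ldots,H_N$ is either $0$ or $w-e_j,$ where $w\in\{0,1\}^N$ and $Aw=a_j.$
\end{enumerate}
\end{lemma}
\begin{proof}
Put $r_1=B^{-s-N}/4$ and $r_0=B^{-5}r_1.$ By Cauchy's estimates, $|P'|$ and $|P''|$ are at most $B^N$ on $|z|\le5R.$ Let $\mathcal{Z}$ be the set of zeros of $P$ in $|z|\le3R.$ As $P(0)=1,$ Jensen's formula gives $|\mathcal{Z}|\le2N\log B.$ At $\zeta\in\mathcal{Z}$ we have $|P'(\zeta)|\ge B^{-s}.$ So $\zeta$ is a simple zero of exactly one $M_j,$ and by Taylor's formula $P$ has no other zero within distance $4r_1.$ By \eqref{eq:left}, $P\ge1/B$ on $[-4R,4R].$ Hence $\zeta$ is at distance more than $4r_1$ from the real axis.

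Suppose $|z|\le4R$ and $|P(z)|<r_0B^{-s}/4.$ Then $|P'(z)|\ge B^{-s}/2,$ and on the circle $|u-z|=r_0,$
\[
|P(u)-P'(z)(u-z)|\le|P(z)|+B^Nr_0^2/2<|P'(z)(u-z)|.
\]
By Rouch\'e's theorem $P$ has a zero inside this circle. Therefore, at points of $|z|\le4R$ whose distance from the zeros of $P$ is at least $r_0,$ we have $|P_i|\ge r_0B^{-s-N}/4.$ At these points Lemma~\ref{lem:disc} gives
\begin{equation}\label{eq:ratio}
|Q_i/P_i-1|\le1/B.
\end{equation}

Let $\zeta\in\mathcal{Z}$ be a zero of $M_j,$ and let $w_k(\zeta)$ count the zeros of $G_k$ in $|z-\zeta|<r_0.$ By \eqref{eq:ratio} and Rouch\'e's theorem, $Aw(\zeta)=a_j.$ As the columns are nonzero, $w_k(\zeta)\in\{0,1\}.$ When it is $1,$ call the zero $\zeta_k.$ By \eqref{eq:ratio}, $G_k$ has no further zeros in $|z|\le3R-1.$ Define
\[
E_k(z)=\prod_{\zeta\in\mathcal{Z}:\,w_k(\zeta)=1}\frac{z-\zeta}{z-\zeta_k},\qquad H_k=\frac{G_kE_k}{M_k}.
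\]
Then $M_kH_k$ is entire and (c) holds. The construction is symmetric under conjugation, so $H_k$ is real on the real axis.

Outside the disjoint discs $|z-\zeta|<r_1,$ $\zeta\in\mathcal{Z},$ we have $|E_k-1|\le C|\mathcal{Z}|B^{-5}\le B^{-4}.$ With \eqref{eq:ratio}, this gives (a) and (b) outside the discs, and in particular on the real axis. Both $M_kH_k-G_k$ and $\prod_{k\in p_i}H_k$ are holomorphic inside the discs, the latter because $A(w(\zeta)-e_j)=0.$ The maximum principle completes the proof. \qquad\end{proof}

\subsection{Bounding the ratios}
We need the following inequality of Wiener.

\begin{lemma}\label{lem:wiener}
If $\chi$ is the Fourier transform of a finite positive measure and $0<b\le R,$ then
\[
\frac1R\int_{-R}^R|\chi(y)|^2\,dy\le\frac6b\int_{-b}^b|\chi(y)|^2\,dy.
\]
\end{lemma}
\begin{proof}
The function $|\chi|^2$ is the Fourier transform of a positive measure $\pi.$ The triangle $\Lambda(y)=\max(1-|y|/b,0)$ has Fourier transform $\hat\Lambda\ge0.$ So for every $y_0,$
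\[
\int\Lambda(y-y_0)|\chi(y)|^2dy=\int e^{\ii y_0t}\hat\Lambda(t)\,d\pi(t)\le\int\hat\Lambda\,d\pi\le\int_{-b}^b|\chi|^2.
\]
Thus the integral of $|\chi|^2$ over any interval of length $b$ is at most $2\int_{-b}^b|\chi|^2.$ At most $3R/b$ such intervals cover $[-R,R].$ \qquad\end{proof}

The next result is the central step.

\begin{lemma}\label{lem:key}
Each $H_k$ is holomorphic and satisfies $|H_k|\le C$ on the disc $|z|\le R',$ where $R'=cR/(1+J)\le R.$
\end{lemma}
\begin{proof}
We begin with Setting I. Here $Aw=a_j$ forces $w=e_j,$ so every $H_k$ is holomorphic and zero-free on $|z|\le2R.$ Put
\[
\psi_k(z)=\log|H_k(z)|-\log H_k(x),\qquad I=\frac1{R^2}\sum_k\iint_\Q\max(\psi_k,0)\,dx\,dy.
\]
The number $I$ is finite. We shall bound it by its own logarithm.

\smallskip\noindent\emph{Step 1: a derivative bound in terms of $I.$}
By Lemma~\ref{lem:match}(b), $|\sum_{k\in p_i}\psi_k|\le\log3.$ Hence $|\psi_k|\le\log3+\sum_l\max(\psi_l,0),$ and so $\iint_\Q|\psi_k|\le(8+I)R^2.$ The function $\partial_y\psi_k=\partial_y\log|H_k|$ is harmonic. Average it against a smooth radial bump of radius $r$ and integrate by parts. For $z\in\Q$ at distance at least $r$ from the boundary, this gives
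\begin{equation}\label{eq:der}
|\partial_y\psi_k(z)|\le C(1+I)R^2/r^3.
\end{equation}
Fix $x\in(-R,R)$ and let $\theta=1-|x|/R.$ Since $\psi_k(x)=0,$ \eqref{eq:der} with $r=\theta R/2$ shows that
\begin{equation}\label{eq:b}
|\psi_k(x+\ii y)|\le1\quad\mbox{for}\quad|y|\le b:=\frac{c\,\theta^3R}{1+I}\le\frac R2.
\end{equation}

\noindent\emph{Step 2: positivity spreads the bound.}
If $x\ge0,$ then $G_k(x)\ge1.$ If $x<0$ and $k\in p_i,$ then $G_k(x)\ge Q_i(x)\ge cR^{-N}$ by \eqref{eq:left} and Lemma~\ref{lem:disc}. In both cases $H_k(x)\ge G_k(x)/(2B),$ so $H_k(x)S_k(x)\ge B^{-3}.$ Define
\[
\gamma(y)=\frac{|G_k(x+\ii y)|}{H_k(x)S_k(x)}.
\]
Lemma~\ref{lem:match}(a) now reads
\begin{equation}\label{eq:gamma}
\Big|\gamma(y)-e^{\psi_k(z)}\frac{|M_k(z)|}{S_k(x)}\Big|\le1.
\end{equation}
From \eqref{eq:b}, \eqref{eq:gamma} and the definition of $S_k,$ we get $\int_{-b}^b\gamma^2\le2e^2R+4b\le CR.$ But $\gamma$ is the modulus of the Fourier transform of a positive multiple of $e^{xt}d\nu_k'(t).$ Lemma~\ref{lem:wiener} therefore gives $R^{-1}\int_{-R}^R\gamma^2\le CR/b.$ By concavity of the logarithm,
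\[
\frac1{2R}\int_{-R}^R\log(1+\gamma)\,dy\le C+\frac12\log\frac{1+I}{\theta^3}.
\]
Again by \eqref{eq:gamma}, $\max(\psi_k,0)\le\log^+(S_k/|M_k|)+\log(1+\gamma).$ Integrate over $\Q$ and sum over $k.$ As $\log(1/\theta)$ is integrable,
\[
I\le J+C+C\log(1+I).
\]
It follows that $I\le C(1+J).$

\smallskip\noindent\emph{Step 3: the linear term.}
Let $g_k=\log H_k,$ chosen real on the real axis. Then $\mathrm{Im}\,g_k'=-\partial_y\psi_k,$ so \eqref{eq:der} gives $|\mathrm{Im}\,g_k'|\le C(1+J)/R$ on $|z|\le3R/4.$ By the Borel--Carath\'eodory inequality,
\[
|g_k'(z)-g_k'(0)|\le C(1+J)/R,\qquad|z|\le R/2.
\]
The function $G_k$ is nondecreasing on the real axis. With \eqref{eq:left} and Lemma~\ref{lem:match}(a), this gives $H_k(-R/4)/H_k(-R/2)\ge c.$ The product of these ratios along any path is at most $3,$ so each of them is also at most $C.$ By the mean value theorem, $|g_k'|\le C/R$ at some point of $[-R/2,-R/4].$ Hence $|g_k'|\le C(1+J)/R$ throughout $|z|\le R/2.$ Since $|H_k(0)-1|\le B^{-3},$ the lemma follows in Setting I.

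\smallskip
We turn to Setting II. Now $H_k$ may have zeros and poles, but the density of $\nu_k$ is at most $Cf_k.$ This has two consequences. First, $0<H_k\le C$ on $[-R,R].$ Second, $R^{-1}\int_\R|G_k(x+\ii y)|^2dy\le CS_k(x)^2$ by Plancherel's theorem. Since $B^{-3}\le S_k,$ Lemma~\ref{lem:match}(a) gives $\log^+|H_k|\le\log^+(S_k/|M_k|)+\log(2+|G_k|/S_k)$ on $\Q.$ Hence
\[
\sum_k\iint_\Q\log^+|H_k|\le C(1+J)R^2.
\]

Call $\mathcal{D}\subseteq[N]$ a lower set if $j\in\mathcal{D}$ and $a_k\le a_j$ (coordinatewise) imply $k\in\mathcal{D}.$ For such a set, $H_\mathcal{D}=\prod_{k\in\mathcal{D}}H_k$ has no poles in $|z|\le2R.$ Indeed, in Lemma~\ref{lem:match}(c) a pole can arise only if $j\in\mathcal{D}.$ In that case the support of $w$ is nonempty and contained in $\mathcal{D},$ which cancels the pole.

By subharmonicity, $\log|H_\mathcal{D}|\le C(1+J)$ on $|z|\le R/2.$ On the real diameter, $\log|H_\mathcal{D}|\le C.$ In either half of this disc, the harmonic measure of the arc seen from $z$ is at most $C|z|/R.$ Therefore $|H_\mathcal{D}|\le C$ on $|z|\le R/(4(1+J)).$ As $H_\mathcal{D}(0)=1+O(B^{-3}),$ Schwarz's lemma gives $|H_\mathcal{D}-1|\le1/2$ on $|z|\le cR/(1+J).$

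Finally take $\mathcal{D}=\{k:a_k\le a_j\}.$ Because the columns are distinct, $\mathcal{D}\setminus\{j\}$ is a lower set too. So $H_j=H_\mathcal{D}/H_{\mathcal{D}\setminus\{j\}}$ is holomorphic and bounded by $3$ on the last disc. \qquad\end{proof}

\subsection{Inversion}\label{sub:inv}
\begin{lemma}\label{lem:inv}
$\dist(\nu',\mu)\le C(1+J)/R.$
\end{lemma}
\begin{proof}
Fix a link and drop its index. Let $\Delta(t)=\nu'[0,t]-\mu[0,t].$ Let $\Phi$ be the Fej\'er density whose Fourier transform is $\Lambda(y)=\max(1-2|y|/R',0).$ Esseen's smoothing inequality \cite[Ch.~XVI.3, Lemma~1]{Feller} states that
\[
\|\Delta\|_\infty\le2\|\Delta*\Phi\|_\infty+48\|f\|_\infty/(\pi R').
\]
The Fourier transform of $\Delta*\Phi$ is $\Lambda(y)(G(\ii y)-M(\ii y))/(-\ii y).$ Write
\[
G-M=M\cdot(H-H(0))+\mathcal{R}.
\]
Then $\mathcal{R}(0)=0,$ and $|\mathcal{R}|\le2B^{-2}$ on $|z|\le R'$ by Lemma~\ref{lem:match}(a). Schwarz's lemma gives $|\mathcal{R}(z)/z|\le2B^{-2}/R'.$ So $\mathcal{R}$ contributes at most $CB^{-2}$ to $\|\Delta*\Phi\|_\infty.$

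The other contribution is $f*\phi,$ where $\hat\phi(y)=\Lambda(y)(H(\ii y)-H(0))/(-\ii y).$ By Lemma~\ref{lem:key} and Cauchy's estimates, $|\hat\phi|\le C/R'$ and $|\hat\phi'|\le C/R'^2$ on the support $|y|\le R'/2.$ Thus $|\phi|\le C$ and $\int t^2|\phi|^2\le C/R'^3.$ Splitting at $|t|=1/R'$ and using the Cauchy--Schwarz inequality, we get $\|\phi\|_1\le C/R'.$ Since $\|f\|_\infty\le3K,$ the result follows. \qquad\end{proof}

\smallskip
\emph{Proof of Theorems~\ref{thm:stab}(a) and \ref{thm:threshold}(a).} On the event of Lemma~\ref{lem:sep}, Lemmas~\ref{lem:disc} and \ref{lem:inv} give $\omega(\eta)\le2\eta+C(1+J)/R.$ Off this event, $\omega(\eta)\le1.$ Both $\eta$ and $1/B$ are at most $C\rho.$ Taking expectations and using Lemma~\ref{lem:J} proves Theorem~\ref{thm:stab}(a). If all the profiles are light, then $\rho_+(\log(1/\eta))\to0$ as $\eta\to0.$ Since $\omega(0)\le\omega(\eta),$ we get $\omega(0)=0$ almost surely. \qquad\endproof

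\subsection{The confidence set}\label{sub:alg}
The procedure itself never computes a zero. In Setting I it does not use the profiles, $K$ or $\epsilon$ either.

\begin{algorithm}\label{alg}\textbf{Distribution tomography with a confidence set}
\begin{enumerate}
\item Form the tuple $\hat\pi$ of the $m$ empirical path laws.
\item Set $\delta_n=\sqrt{\log(2m/\alpha)/(2n)}.$
\item Return $\mathcal{C}_n=\{\nu\in\M:\dist(A\nu,\hat\pi)\le\delta_n\}.$
\end{enumerate}
\end{algorithm}

\emph{Proof of Theorem~\ref{thm:conf}(a).} The empirical law of $n$ IID samples is at distance more than $\delta$ from the true law with probability at most $2e^{-2n\delta^2}$ \cite{Massart}. A union bound gives honesty. It also gives $\dist(\hat\pi,A\mu)\le n^{-1/4},$ except with probability $2me^{-2\sqrt n}.$ When this holds and $n\ge n_0,$ we have $\diam\mathcal{C}_n\le2\omega(n^{-1/5}).$ Now apply Theorem~\ref{thm:stab}(a), together with $\rho_+(L/5)\le5\rho_+(L)$ and $\rho_+(\log n)\ge c/\log n.$ \qquad\endproof

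\section{Optimality}\label{sec:opt}
In this section $\mathrm{rank}\,A<N,$ and $\mu$ is any tuple satisfying \eqref{eq:env}. Choose $v\in\ker A$ with $\max_j|v_j|=1.$ For $h>0$ and $0<\theta\le1,$ define the signed measures
\[
\sigma_j=e^{-\theta v_j}\sum_{l\ge0}\frac{(\theta v_j)^l}{l!}\,\delta_{lh}.
\]
Each has total mass $1,$ total variation at most $e^2$ and transform $\exp(\theta v_j(e^{hz}-1)).$ Since $Av=0,$ their convolution along any path is $\delta_0.$ So the signed laws $\mu_j*\sigma_j$ produce exactly the path laws $A\mu.$ The only obstacle is positivity.

Suppose $W_j\le V_j$ and $W_j$ is Lipschitz with constant $1/h.$ Then $f_j(t-lh)\le3Ke^le^{-W_j(t)}.$ Summing the series gives
\begin{equation}\label{eq:signed}
|f_j*\sigma_j-f_j|\le C\theta e^{-W_j}.
\end{equation}
Fix a constant $\theta_0$ such that, for $\theta\le\theta_0,$ the right side is at most $f_j/4$ wherever $W_j=V_j.$

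\smallskip
\emph{Proof of Theorem~\ref{thm:threshold}(b).} Exponential profiles are Lipschitz, so for small $h$ we may take $W_j=V_j.$ For each $\theta\in(0,\theta_0],$ the functions $f_j*\sigma_j$ are probability densities between $f_j/2$ and $2f_j.$ They form an element of $\M$ with path laws $A\mu.$ Different values of $\theta$ give different transforms. \qquad\endproof

\smallskip
Only the Lipschitz property of $V_j$ was used here. The same conclusion therefore holds for heavier tails, such as the Pareto tail $V_j(t)=r\log(1+t).$ For light profiles the construction fails far out in the tail, and we stop it there.

\begin{lemma}\label{lem:lower}
For every $L\ge C$ there is $\nu\in\M$ whose path laws are within $Ce^{-L}$ of those of $\mu$ in total variation, and such that for some $j,$
\[
\dist(\nu,\mu)\ge\Big|\int e^{-t}\,d(\nu_j-\mu_j)(t)\Big|\ge c\rho_-(L).
\]
\end{lemma}
\begin{proof}
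Take $\theta=\theta_0,$ $h=\rho_-(L)/q$ and $T_j=V_j^{-1}(L).$ Then $V_j'(T_j)\le qL/T_j\le1/h.$ Let $W_j$ equal $V_j$ on $[0,T_j],$ and continue it along its tangent. Then \eqref{eq:signed} applies, and $\int_{T_j}^\infty e^{-W_j}\le Ce^{-L}.$

Let $\nu_j$ have density proportional to $f_j*\sigma_j$ on $[0,T_j]$ and to $f_j$ beyond. The normalizing factor is $1+O(e^{-L}).$ So this density lies between $f_j/2$ and $2f_j,$ and $\nu\in\M.$ Also, $\nu_j$ is within $Ce^{-L}$ of $\mu_j*\sigma_j$ in total variation. Convolving along a path gives the first claim.

For $j$ with $|v_j|=1,$ the modulus of the integral is at least
\[
M_j(-1)\,\big|\exp(\theta v_j(e^{-h}-1))-1\big|-Ce^{-L}\ge ch,
\]
because $c/L\le h\le C.$ An integration by parts bounds it above by $\dist(\nu_j,\mu_j).$ \qquad\end{proof}

\smallskip
\emph{Proof of Theorems~\ref{thm:stab}(b) and \ref{thm:conf}(b).} Recall that $\rho_-(2L)\ge\rho_-(L)/2.$ Lemma~\ref{lem:lower} with $L=2\log(1/\eta)$ gives Theorem~\ref{thm:stab}(b). With $L=2\log n,$ the laws of the entire data set under $\mu$ and $\nu$ differ by at most $C/n$ in total variation. Under $\mu,$ an honest set thus contains both tuples with probability at least $1-2\alpha-C/n.$ This gives Theorem~\ref{thm:conf}(b). \qquad\endproof

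\smallskip
The lower bound already holds for the single number $\E e^{-X_j}.$ When $A$ has full column rank, the logarithm of this number is a fixed linear combination of the $\log\E e^{-Y_i},$ and it can be estimated at rate $n^{-1/2}.$

\section{Examples}\label{sec:ex}
Table~\ref{tab} lists the order given by Theorem~\ref{thm:conf} for a common profile. Each function shown becomes a tail profile after a bounded modification, which changes only $K.$

\begin{table}[ht]
\caption{\label{tab}Optimal expected diameter at the perturbed tuple, for fixed $\epsilon$ and rank deficient $A$ in Setting I or II}
\centering
\begin{tabular}{|l|l|}
\hline
$V(t)$ for large $t$ & Order of the diameter\\
\hline
$t$ & $1$\\
$t\log\log t$ & $1/\log\log\log n$\\
$t\log t$ & $1/\log\log n$\\
$t^r,$ $r>1$ & $(\log n)^{1/r-1}$\\
\hline
\end{tabular}
\end{table}

\begin{example}\rm
The two-leaf tree of \cite{Thoppe} has columns $(1,1),$ $(1,0)$ and $(0,1).$ It is $1$-identifiable but not unsplittable, so it belongs to Setting II. A GH density that is positive on $[0,\infty)$ is comparable to $e^{-\lambda t},$ where $\lambda$ is its smallest rate with nonzero weight. Theorem~\ref{thm:threshold}(b) therefore applies to every such tuple. This is consistent with the recovery of weights for a fixed list of rates in \cite{Thoppe}. It shows that such recovery cannot be extended to general link laws by approximation.
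\end{example}

\begin{example}\rm
Connect two sources to two sinks through one hub and probe all four paths. The matrix has rank $3.$ Every column has two ones, so it is unsplittable and Setting I applies. This network also shows that the perturbation cannot simply be dropped. Give every link the law of a half-normal variable plus an independent fair $\{0,1\}$ variable. Its density is comparable to $e^{-V}$ for a light profile. Yet moving the binary summand from the two incoming links to the two outgoing links changes no path law.
\end{example}

\begin{example}\rm
Distinct columns that share a $1$ in some row form an unsplittable matrix. Hence there are matrices with $m=\lceil\log_2N\rceil+1$ rows to which Setting I applies. Full column rank requires $m\ge N.$
\end{example}

\section{Discussion}\label{sec:disc}
For the densities considered here, the aim of GNT can be met with a rank deficient matrix, but only on the light side of exponential tails. The certified accuracy is then governed by the rarest delays in the sample. Only tilts $e^{xt}$ with $x$ up to the hazard rate at those delays can be estimated. The zeros in a disc of that radius resolve each link law at the reciprocal scale.

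Several points are left open. The upper bounds are proved for the perturbation \eqref{eq:pert}, though any other satisfying Lemmas~\ref{lem:sep} and \ref{lem:J} and the bounds \eqref{eq:env} would serve. The upper and lower bounds match only when $\rho_+\asymp\rho_-,$ so networks that mix exponential and light tails are not settled. We have not tracked how the constants depend on $N,$ and we make no claim about the cost of computing $\mathcal{C}_n.$

\appendix
\section{Separation of zeros}\label{app:sep}
Both appendices use the following facts. Linear images and weak limits of log-concave laws are log-concave \cite{Borell}. A log-concave law on $\R^d$ with nonsingular covariance $\Sigma$ has a density bounded by $C_d(\det\Sigma)^{-1/2}$ \cite[Theorem~5.14]{Lovasz}. In particular, this applies to absolutely convergent linear series in the variables $\xi.$

Fix a link and drop its index. The \emph{cells} of level $\ell$ are the intervals on which $\lfloor2^\ell V\rfloor$ is constant. Each has length $2^{-\ell}/V'(t)$ for some $t$ in it. Let $F=ZM,$ which is affine in $\xi.$ For a real or complex function $u,$ the variance of $\int uf^0(1+\epsilon U)\,dt$ is
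\begin{equation}\label{eq:var}
\frac{\epsilon^2}{12}\sum_{\ell\ge0}4^{-\ell}\sum_{\mbox{\scriptsize cells }\mathcal{I}\mbox{\scriptsize\ of level }\ell}\Big|\int_\mathcal{I}uf^0\,dt\Big|^2.
\end{equation}

\emph{Proof of Lemma~\ref{lem:sep}.} On $|z|\le4R,$ both $|M'|$ and $|M''|$ are at most $B.$ If also $|y|\le B^{-2},$ then $|M(z)|\ge c/R-1/B\ge1/B$ by \eqref{eq:left}.

Now fix $z$ with $|z|\le4R$ and $|y|>B^{-2}.$ We bound from below the covariance of $(F(z),F'(z))\in\mathbb{C}^2=\R^4.$ For complex $\beta_0,\beta_1$ with $|\beta_0|^2+|\beta_1|^2=1,$ let
\[
u_0(t)=\mathrm{Re}\big[(\beta_0+\beta_1t)e^{\ii yt}\big],\qquad h=\frac1{4R},\qquad\lambda=e^{\ii yh}.
\]
For $l=0,1,2,3$ we have
\[
2u_0(lh)=\beta_0\lambda^l+h\beta_1\,l\lambda^l+\bar\beta_0\bar\lambda^l+h\bar\beta_1\,l\bar\lambda^l.
\]
The matrix of this system is a confluent Vandermonde matrix. Its entries are bounded by $3,$ and its determinant has modulus $|\lambda-\bar\lambda|^4=16\sin^4(yh).$ As $|y|h\le1,$ it follows that for some $l,$
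\[
|u_0(lh)|\ge ch\sin^4(yh)\ge cR^{-5}B^{-8}\ge B^{-9}.
\]

Choose $\ell$ with $2^{-\ell}\asymp B^{-10}.$ The cell of level $\ell$ containing $lh$ has length $\asymp B^{-10}$ and lies in $[0,1/R].$ There $|u_0'|\le CR,$ so on this cell $u_0$ has constant sign and $|u_0|\ge B^{-9}/2.$ Also $e^{xt}f^0\ge c$ on it. Keep only this cell in \eqref{eq:var}, with $u=e^{xt}u_0,$ and recall that $\epsilon\ge1/B.$ We find that $\mathrm{Re}(\beta_0F+\beta_1F')$ has standard deviation at least $cB^{-30}\ge B^{-31}.$ So the covariance matrix is at least $B^{-62}$ times the identity.

Restore the link indices. The vector $(F_j(z),F_j'(z))$ has density at most $CB^{124}.$ By independence, so does $(F_j(z),F_k(z))$ for $k\ne j.$ Hence each of the events
\[
|M_j(z)|+|M_j'(z)|\le\delta,\qquad|M_j(z)|+|M_k(z)|\le\delta
\]
has probability at most $CB^{124}\delta^4.$ Take $\delta=B^{-65}.$ The region $|z|\le4R,$ $|y|>B^{-2}$ contains a $\delta/(4B)$-net with at most $CR^2B^2\delta^{-2}$ points. The probability that one of the events occurs on the net is at most $CR^2B^{-4}\le1/B.$ If none occurs, the derivative bounds and the first paragraph show that all these sums exceed $B^{-66}$ throughout $|z|\le4R.$

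Assume this, and take any such $z.$ If every $|M_j(z)|$ is at least $B^{-70N},$ then $|P(z)|\ge B^{-s}.$ Otherwise $|M_j(z)|<B^{-70N}$ for some $j.$ Then $|M_j'(z)|$ and all the other $|M_k(z)|$ are at least $B^{-67},$ and
\[
|P'(z)|\ge B^{-67N}-NB^{-70N}B^{N-1}\ge B^{-s}.\qquad\endproof
\]

\section{Mean size of the link transforms}\label{app:J}
\emph{Proof of Lemma~\ref{lem:J}.} Fix a link and drop its index. We treat the two halves of $\Q$ separately.

\smallskip\noindent\emph{The left half.} This part is deterministic. Let $x=-aR$ with $0<a<1.$ From \eqref{eq:env}, $S(x)\le C/(R\sqrt a).$ By \eqref{eq:left}, the function $u(\zeta)=RM(-R\zeta)$ satisfies $|u|\le C/a$ on $\mathrm{Re}\,\zeta\ge a,$ and $u(2)\ge c.$ The Poisson inequality for this half-plane gives
\[
\log u(2)\le\frac1\pi\int_\R\frac{2-a}{(2-a)^2+y^2}\log|u(a+\ii y)|\,dy.
\]
The kernel has total mass $1$ and is at least $c$ for $|y|\le1.$ Hence
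\[
\int_{-1}^1\log^+\frac1{|u(a+\ii y)|}\,dy\le C\big(1+\log(1/a)\big).
\]
Integrating over $a$ shows that the left half contributes at most $C$ to $J.$

\smallskip\noindent\emph{The right half.} We first note that
\begin{equation}\label{eq:slow}
V'(t)\asymp V'(t')\quad\mbox{whenever}\quad|V(t)-V(t')|\le1.
\end{equation}
To see this, let $t'\le t.$ If $V(t')\ge1,$ then $V'(t)\le qV(t)/t\le2qV(t')/t'\le2qV'(t').$ Otherwise both derivatives lie between $V'(0)$ and $V'(V^{-1}(2)).$

Fix $z\in\Q$ with $x\ge0.$ Put $\lambda=1+x$ and $\varphi(t)=e^{2(xt-V(t))}.$ Define
\[
t_1=\min\{t:V'(t)\ge x/2\},\quad t_2=\min\{t:V'(t)\ge2\lambda\},\quad t_3=V^{-1}(V(t_2)+1).
\]
By \eqref{eq:slow} and $V'(0)>0,$ we have $V'\asymp\lambda$ on $[t_1,t_3]$ and on every cell that meets it. In particular $t_3-t_2\ge c/\lambda,$ and $|(\log\varphi)'|\le C\lambda$ on these sets. Therefore
\[
\int_{t_1}^{t_3}\varphi\ge c\,\frac{\varphi(t_1)+\varphi(t_2)}\lambda.
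\]
Beyond $t_2$ we have $(\log\varphi)'\le-2\lambda,$ so $\int_{t_2}^\infty\varphi\le\varphi(t_2)/(2\lambda).$ If $t_1>0,$ then $x>2V'(0)$ and $(\log\varphi)'\ge x$ on $[0,t_1],$ so $\int_0^{t_1}\varphi\le C\varphi(t_1)/\lambda.$ Thus $[t_1,t_3]$ carries a fixed fraction of $\int_0^\infty\varphi.$

Since $\lambda\le2R,$ we can choose $\ell\ge0$ with $2^\ell\asymp R/\lambda$ such that the cells of level $\ell$ meeting $[t_1,t_3]$ have lengths in $[c/R,1/R].$ On such a cell $\mathcal{I},$ the argument of $e^{zt}$ varies by at most $1,$ and $\varphi$ varies by a bounded factor. Hence
\[
\Big|\int_\mathcal{I}e^{zt}f^0\,dt\Big|^2\ge c\Big(\int_\mathcal{I}\varphi^{1/2}\Big)^2\ge\frac cR\int_\mathcal{I}\varphi.
\]
Let $\bar S^2=R^{-1}\int_0^\infty\varphi.$ This number is not random, and $S(x)\le C\bar S.$ By \eqref{eq:var}, the real or the imaginary part of $F(z)$ has standard deviation at least $\sigma:=c\epsilon(\lambda/R)\bar S.$ Its density is then at most $C/\sigma.$ So $\Pr\{|M(z)|\le\delta\sigma\}\le C\delta$ for all $\delta>0,$ which gives $\E\log^+(\sigma/|M(z)|)\le C.$ We conclude that
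\[
\E\log^+\frac{S(x)}{|M(z)|}\le C+\log\frac1\epsilon+\log\frac{2R}{1+x}.
\]
The last term has bounded average over $0\le x\le R.$ Integrating over the right half of $\Q$ and summing over the links completes the proof. \qquad\endproof

\end{document}
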